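# The Minimal Penalty for Estimating the Order of a POMDP Is Cubic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing the number $k$ of hidden states of a finite partially observed Markov decision process (POMDP) by penalized maximum likelihood. The data are one trajectory of length $n$ whose actions may depend on the past. We determine, to leading order in $k$, the smallest penalty that is consistent for every model and every sufficiently exploring policy. With $A\ge2$ actions it is $\frac{A}{6}k^3\log n$. The Bayesian information criterion (BIC) charges about $\frac A2k^2\log n$, so it is inconsistent, as is every constant multiple of it. BIC already fails with two actions, two observations and 13 states. With at least four actions, a cubic penalty remains necessary even if the fraction of uniformly random actions tends to one. The lower bounds rest on a difference in filter stability: well-fitting $k$-state models forget earlier actions, while a single extra state can remember them.

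## 1. Introduction

Learning a POMDP, or an input-output hidden Markov model [1], requires a choice of the number of hidden states, called the order. A standard method is to maximize the likelihood for each candidate order and subtract a penalty. The usual penalty is that of BIC [20], which charges $\frac12\log n$ per free parameter and therefore grows quadratically in the order.

For hidden Markov models (HMMs) without actions, the classical consistency proofs use a heavier penalty. It is essentially the sum of the BIC penalties of all orders up to the candidate, and so it grows cubically [4, 9]. It is natural to suspect that the extra factor of $k$ comes from the proof technique. In control problems, however, actions are chosen in response to past observations, and we know of no result that identifies the necessary penalty for such data. We show that the cubic penalty is then necessary, including its leading constant.

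### 1.1. Main Contributions

- **The minimal penalty under adaptive control.** A penalty of $(\frac A6k^3+O(k^2))\log n$ is strongly consistent under every exploring policy, with no prior bound on the order (Theorem 4.1). For every $A\ge2$, a smaller leading constant is not even weakly consistent (Theorem 4.3 and Corollary 4.4).

- **Inconsistency of BIC under nearly uniform exploration.** For $A\ge4$, a cubic penalty is necessary even when all but a vanishing fraction of the actions are independent and uniform (Theorem 4.5).

- **A limit for all estimators.** We construct mixtures of $(k+1)$-state models that are asymptotically indistinguishable from one $k$-state model. Under them, the extra state nevertheless raises the maximum log-likelihood by almost $\frac A2k^2\log n$.

### 1.2. Related Work

**Order estimation without actions:** For Markov chains, BIC is strongly consistent [6], and $\log\log n$ penalties suffice under a logarithmic cutoff [21]. For HMMs, the overfitted likelihood ratio diverges [10]. Consistent estimators have been obtained from universal coding [4, 8, 9, 12, 17], from Bayesian methods [5, 11], and from least squares and spectral methods [15]; see also [3, Chapter 15]. A recent preprint [22] studies the consistency of BIC for general HMMs. Theorem 4.1 adapts the coding argument to controlled systems. Our main results are the lower bounds.

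**Adaptive linear regression:** Lai and Wei [13] showed that adaptive designs can inflate the least squares error by a logarithmic factor, and Pötscher [19] gave sufficient penalties for such designs. Lattimore [14] proved lower bounds of order $d\log n$ in dimension $d$, and Lin et al. [16] showed that a single coordinate can inherit a dimension-dependent error. We borrow from this literature the idea of choosing experiments on which the current estimate agrees with the truth. In a POMDP, these experiments must be built from finitely many actions, and every intermediate step produces an observation. The gain must also be available with one more state and unavailable to every model of the true order.

**Likelihood methods for POMDPs:** Optimistic maximum likelihood [18] uses confidence sets that remain valid under adaptive sampling, with the number of states given. Lemma A.2 is a single-trajectory form of the standard Hellinger argument behind such sets.

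### 1.3. Notation

Distributions are row vectors, and $\mathbf 1$ is the all-ones column. Row vectors carry the $\ell_1$ norm unless indicated, and matrices carry the maximum absolute row sum. Logarithms are natural unless a base is shown. The constants $c,C>0$ may change between lines and never depend on $n$. "With high probability" means with probability tending to one as $n\to\infty$.

## 2. POMDPs and Adaptive Data Collection

Let $\mathsf U$ and $\mathsf Y$ be finite sets of actions and observations, with $A=|\mathsf U|\ge2$ and $|\mathsf Y|\ge2$. A model $\theta\in\Theta_k$ consists of $k\times k$ stochastic matrices $(T_u)_{u\in\mathsf U}$ and an observation channel $\Phi$. It has
$$d_k=Ak(k-1)+k(|\mathsf Y|-1)$$
free parameters. Initially $X_0\sim\nu$. At time $t$, a policy $\pi$ draws $U_t$ given the history $H_{t-1}=(U_s,Y_s)_{s<t}$. Then $X_t\sim T_{U_t}(X_{t-1},\cdot)$ and $Y_t\sim\Phi(\cdot|X_t)$.

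### 2.1. Likelihood

Let $M^\theta_{u,y}=T_u\operatorname{diag}(\Phi(y|\cdot))$. For a word $w$ of action-observation pairs, let $M_w^\theta$ be the corresponding product, and put
$$P_{\theta,\nu}(w)=\nu M_w^\theta\mathbf 1 .$$
The probability that $H_n=w$ is $P_{\theta,\nu}(w)$ times a factor determined by $\pi$ and $w$. That factor cancels from all likelihood ratios. We write $P_*=P_{\theta_*,\nu_*}$ for the true model.

### 2.2. Order

One trajectory cannot identify states that matter only at its beginning. The definition of order therefore allows the initial distribution to vary.

**Definition 2.1 (Minimal model).** A model $\theta$ *imitates* $\theta_*$ if $P_{\theta,\nu}=P_{\theta_*,\nu'}$ on all words, for some $\nu$ and $\nu'$. The model $\theta_*\in\Theta_{k_*}$ is *minimal*, with order $k_*$, if no model with fewer states imitates it.

### 2.3. Exploration

**Definition 2.2 (Exploring policy).** Let $\rho_t\in[0,1]$ be deterministic numbers such that every action has conditional probability at least $\rho_t/A$ at time $t$. Put
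$$e_n(\ell)=\sum_{t=0}^{n-\ell}\rho_{t+1}\cdots\rho_{t+\ell}.$$
The policy is *exploring* if $e_n(\ell)/\log n\to\infty$ for every $\ell$. For $\alpha\in(0,1)$, it is *$\alpha$-exploring* if, for every $\ell$, we have $e_n(\ell)\ge n^\alpha$ for all large $n$.

This covers $\epsilon$-greedy rules with fixed $\epsilon$, as well as schedules that insert increasingly long blocks of uniform actions. The policy is otherwise arbitrary.

## 3. Penalized Likelihood Order Estimation for POMDPs

Let
$$L_n(k)=\max_{\theta\in\Theta_k,\ \nu}P_{\theta,\nu}(H_n),\qquad \widehat k_n\in\arg\max_{k\ge1}\big\{\log L_n(k)-\operatorname{pen}(n,k)\big\}.$$
The estimator is *strongly consistent* if almost surely $\widehat k_n=k_*$ for all large $n$. It is *weakly consistent* if $\mathbb P(\widehat k_n=k_*)\to1$. BIC is the choice $\operatorname{pen}(n,k)=\frac12d_k\log n$.

**Discussion 1.** BIC charges $\frac12(d_{k+1}-d_k)\log n\approx Ak\log n$ for one more state. This pays for the new parameters only. The question is whether the new state can also make the existing $d_k$ parameters overfit.

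## 4. Penalty Bounds for POMDPs

### 4.1. A Sufficient Penalty

**Theorem 4.1 (Consistency of the cumulative penalty).** Let $\operatorname{pen}(n,k)=\kappa_k\log n$, where $\kappa_k-\kappa_{k-1}>d_k/2$ for all $k\ge2$. Then $\widehat k_n$ is strongly consistent for every minimal model, every initial distribution and every exploring policy.

The proof is in Appendix A.

### 4.2. A Matching Lower Bound

**Definition 4.2 (Achievable overfitting rate).** A rate $g$ is *achievable at order $k$* by a class of policies if the following holds for every infinite set $\mathcal N\subset\mathbb N$. There are a minimal $\theta_*\in\Theta_k$, an initial distribution, a policy in the class, and an increasing sequence $n_i\in\mathcal N$ such that:

1. almost surely, $\log L_{n_i}(k+1)-\log L_{n_i}(k)\ge g\log n_i$ for all large $i$;
2. there are mixtures of $(k+1)$-state models under which the law of $H_{n_i}$ is within $o(1)$ of its true law in total variation.

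By property 1, weak consistency for all minimal models and all policies in the class requires
$$\liminf_{n\to\infty}\frac{\operatorname{pen}(n,k+1)-\operatorname{pen}(n,k)}{\log n}\ge g. \tag{1}$$

**Theorem 4.3 (Overfitting by one state).** Let $A\ge2$, $k\ge5$ and $\alpha\in(0,1)$. Put
$$D=A(k-3)^2-(k-3),\qquad g_k(\alpha)=\tfrac12\big[(2-\alpha)D-Ak(k-1)-k\big].$$
Every $g<g_k(\alpha)$ is achievable at order $k$ by $\alpha$-exploring policies.

The proof is in Appendix C. Note that $g_k(\alpha)=(1-\alpha)\frac A2k^2-O(Ak)$.

**Corollary 4.4 (Minimal penalty).** Fix $\mathsf U$ and $\mathsf Y$. If the penalty $\kappa_k\log n$ is weakly consistent for all minimal models and exploring policies, then $\kappa_k\ge\frac A6k^3-O(k^2)$. The choice $\kappa_k=\frac12\sum_{j\le k}(d_j+1)=\frac A6k^3+O(k^2)$ is strongly consistent.

*Proof.* Let $\alpha\downarrow0$ in (1) and sum over $k$. The second statement follows from Theorem 4.1. ∎

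**Discussion 2.**

1. *BIC.* For $A=|\mathsf Y|=2$, BIC charges $26.5\log n$ for a fourteenth state, while $g_{13}(\alpha)\to27.5$ as $\alpha\downarrow0$. For each fixed $\alpha<1$, every constant multiple of BIC fails at all sufficiently large orders.

2. *Mechanism.* The extra state stores a real number in its posterior probability. Before each measurement, the policy writes into it the current estimate of the parameter about to be measured. The stored value cancels the predicted effect of that parameter. The larger model can then fit about $Ak^2$ parameters to noise while predicting as well as the truth. A well-fitting $k$-state model has forgotten the written value by the time of the measurement.

3. *Other estimators.* By property 2, any estimator that is weakly consistent for this model and policy also returns $k$ with high probability under the mixtures. No consistent procedure can therefore treat a gain of $g\log n$ as sufficient evidence for another state.

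### 4.3. Nearly Uniform Exploration

The policy in Theorem 4.3 explores for a vanishing fraction of its first $n_i$ steps. With at least four actions, a cubic penalty is also necessary at the opposite extreme.

**Theorem 4.5 (Overfitting under nearly uniform actions).** Let $A\ge4$ and $k\ge3$. Every
$$g<\tfrac14(A-3)(k-1)(k-2)$$
is achievable at order $k$ by policies whose actions are uniform and independent of the past outside a deterministic set of times of density zero.

The proof is in Appendix D.

**Discussion 3.** These policies have $e_n(\ell)=(1-o(1))n$. The construction uses transition probabilities just below $n^{-1/2}$, which uniform actions cannot detect through a noisy sensor. Repeating one action $\sqrt n$ times amplifies them, and they can then be resolved to accuracy about $n^{-3/4}$. Each contributes $\frac14\log n$ to the likelihood gain. We do not claim that this constant is optimal.

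## 5. Conclusion

Over all exploring policies, the minimal penalty for the order of a POMDP is $\frac A6k^3\log n$ to leading order. The lower bounds are worst-case statements: the models are structured, and the policy is chosen together with the model. They do not decide whether BIC is consistent when every action has probability bounded away from zero at every step.

## Appendix A. Consistency: Proof of Theorem 4.1

Let $\Gamma_k$ be the prior on $\Theta_k$ under which all transition and emission rows are independent and Dirichlet$(\frac12,\dots,\frac12)$. Let $Q_k=\int P_{\theta,\mathrm{unif}}\,d\Gamma_k(\theta)$.

**Lemma A.1.** $L_n(k)\le k(9n)^{d_k/2}Q_k(H_n)$.

*Proof.* For $N\le n$ symbols from an alphabet of size $q\ge2$, the maximum i.i.d. likelihood is at most $\prod_{i=0}^{N-1}\frac{i+q/2}{i+1/2}$ times its Dirichlet$(\frac12)$ mixture [7]. Put $s=(q-1)/2$. By convexity, the logarithm of this product is at most
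$$\int_0^N\log(1+s/x)\,dx\le s+s\log(1+N/s)\le s\log(9n).$$
Fix the hidden path and apply this bound to each row. Replacing $\nu$ by the uniform distribution costs at most a factor $k$. Summing over hidden paths proves the lemma. ∎

Define
$$\operatorname{dist}_\ell(\theta)=\min_{\nu,\nu'}\max_{|w|\le\ell}|P_{\theta,\nu}(w)-P_{\theta_*,\nu'}(w)|.$$

**Lemma A.2.** Fix $k$, $\ell$ and $\gamma\ge0$. With probability at least $1-n^{-2}$, every $\theta\in\Theta_k$ with $\max_\nu P_{\theta,\nu}(H_n)\ge n^{-\gamma}P_*(H_n)$ satisfies
$$e_n(\ell)\operatorname{dist}_\ell(\theta)^2\le C\log n .$$

*Proof.* In each probability vector of $(\theta,\nu)$, of length $q$ say, round the entries up to multiples of $1/(nq)$ and normalize. This gives a pair $(\theta',\nu')$ in a fixed net of size $n^{O(1)}$. It satisfies $P_{\theta,\nu}\le e^3P_{\theta',\nu'}$ on words of length $n$, and $\operatorname{dist}_\ell$ changes by $O(1/n)$.

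Fix a net point. Divide time into consecutive blocks of length $\ell$, with an offset for which the products of the $\rho_t$ over the blocks sum to at least $e_n(\ell)/\ell$. Given the past, both models generate the next block from their respective posteriors. Each word receives policy weight at least $\prod_t(\rho_t/A)$. The conditional Hellinger affinity of the block is therefore at most $1-c\operatorname{dist}_\ell(\theta')^2\prod_t\rho_t$. Hence
$$\mathbb E\sqrt{P_{\theta',\nu'}(H_n)/P_*(H_n)}\le\exp\big(-c\,e_n(\ell)\operatorname{dist}_\ell(\theta')^2\big).$$
Markov's inequality and a union bound over the net finish the proof. ∎

*Proof of Theorem 4.1.* **Underestimation.** Let $k<k_*$. By minimality and compactness, $\inf_{\Theta_k}\operatorname{dist}_\ell>0$ for some $\ell$. Apply Lemma A.2 with $\gamma=\kappa_{k_*}-\kappa_k$. Since $e_n(\ell)/\log n\to\infty$, the Borel–Cantelli lemma shows that almost surely, for all large $n$,
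$$L_n(k)<n^{-\gamma}P_*(H_n)\le n^{-\gamma}L_n(k_*).$$
Thus $k$ is not selected.

**Overestimation.** The process $\sum_kk^{-2}Q_k(H_n)/P_*(H_n)$ is a nonnegative supermartingale, so its supremum $Z$ is almost surely finite. By Lemma A.1, for all $k$ and $n$,
$$\log L_n(k)-\log L_n(k_*)\le\tfrac12d_k\log n+Cd_k+\log Z .$$
The slack $\kappa_k-\kappa_{k_*}-d_k/2$ is positive for $k=k_*+1$ and exceeds $d_{k-1}/2$ for larger $k$. It is therefore at least $cd_k$ for all $k>k_*$. For large $n$, no such $k$ is selected. ∎

## Appendix B. Tools for the Lower Bounds

Write $M_w=M_w^{\theta_*}$. We say that $\theta_*\in\Theta_k$ has *full rank* if the columns $M_w\mathbf 1$ span $\mathbb R^k$ and, for every distribution $\nu'$, so do the rows $\nu'M_w$.

**Lemma B.1.** A model of full rank is minimal. Moreover, if $\theta\in\Theta_k$ and $\delta=\operatorname{dist}_{2k}(\theta)$ is small enough, there is a matrix $G$ with
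$$G\mathbf 1=\mathbf 1,\qquad \|G\|,\|G^{-1}\|\le C,\qquad \|GM^\theta_{u,y}G^{-1}-M_{u,y}\|\le C\delta\quad\text{for all }u,y .$$

*Proof.* Both spans are attained by words of length less than $k$. Choose an invertible matrix $V$ with columns $M_w\mathbf 1$, the first being $\mathbf 1$. Let $\nu,\nu'$ attain $\operatorname{dist}_{2k}(\theta)$. Choose an invertible matrix $R$ with rows $\nu'M_w$. By compactness of the simplex, we can ensure $\|R^{-1}\|\le C$ uniformly in $\nu'$.

Form $R'$ and $V'$ from $(\theta,\nu)$ using the same words. Then
$$R'V'=RV+O(\delta),\qquad R'M^\theta_{u,y}V'=RM_{u,y}V+O(\delta).$$
A model with fewer than $k$ states makes $R'V'$ singular, so it cannot imitate $\theta_*$. With $k$ states and small $\delta$, the matrix $V'^{-1}=(R'V')^{-1}R'$ is bounded, and $V'^{-1}M^\theta_{u,y}V'=V^{-1}M_{u,y}V+O(\delta)$. Take $G=VV'^{-1}$. ∎

The next lemma turns indistinguishability into a likelihood gain. Everything in it except $D$ may depend on $n$.

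**Lemma B.2.** Let $\zeta$ be uniform on a box in $\mathbb R^D$ with sides at least $\lambda$. Let $\mathbb P_\zeta$ be laws of $H_n$, and let $\overline{\mathbb P}$ be their mixture. Suppose that:

- $\overline{\mathbb P}$ is within $o(1)$ of the true law $\mathbb P_*$ in total variation;
- an estimator $\widehat\zeta(H_n)$ satisfies $\|\widehat\zeta-\zeta\|_\infty\le\delta$ with high probability when $\zeta$ is drawn from the box and $H_n\sim\mathbb P_\zeta$.

Then, with high probability under $\mathbb P_*$,
$$\sup_\zeta\frac{\mathbb P_\zeta(H_n)}{\mathbb P_*(H_n)}\ge\frac{(\lambda/\delta)^D}{\log n}.$$

*Proof.* For $K>0$, the joint probability that $\|\widehat\zeta-\zeta\|_\infty\le\delta$ and $\mathbb P_\zeta(H_n)\le K\overline{\mathbb P}(H_n)$ is at most $K(2\delta/\lambda)^D$. Take $K=2(\lambda/\delta)^D/\log n$. Then $\sup_\zeta\mathbb P_\zeta(H_n)>K\overline{\mathbb P}(H_n)$ with high probability under $\overline{\mathbb P}$, and hence under $\mathbb P_*$. The total variation bound also gives $\overline{\mathbb P}(H_n)\ge\mathbb P_*(H_n)/2$ with high probability. ∎

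**Reduction to two observations.** Our true models emit only two symbols. Moving a candidate's emission probability from unused symbols to a used one cannot decrease its likelihood. We may therefore compute $L_n$ with $|\mathsf Y|=2$, and from now on $d_k=Ak(k-1)+k$. Full rank implies minimality for any alphabet.

**Reduction to one horizon.** Fix the true model and the policy's behaviour during the first $n'$ steps. For each large $n$, we will describe a continuation up to time $n$. Both the probability that the likelihood gain is below $g\log n$ and the total variation distance to a mixture will tend to zero as $n\to\infty$. Choose $n_i\in\mathcal N$ recursively, with $n'=n_{i-1}$, so that both are at most $2^{-i}$. The Borel–Cantelli lemma then gives Definition 4.2. The sequence may be taken to grow as fast as we wish.

## Appendix C. The Sharp Lower Bound: Proof of Theorem 4.3

Let $m=k-3$ and $\mathsf Y=\{-1,+1\}$, and distinguish two actions $\mathsf a$ and $\mathsf b$. Fix a small $\eta>0$. Then fix $\beta>0$ with $\beta\le1/(40m)$ and $2\beta\le2^{-2/\eta}$.

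### C.1. The Models and Their Filters

The states are $m$ *cells*, three states $\oplus,\ominus,\mathsf r$, and an extra state $\circ$. The mean observation is $s_i=i/(m+1)$ in cell $i$. It is $+1$ in $\oplus$, $-1$ in $\ominus$, and $0$ in $\mathsf r$ and $\circ$. The initial state is $\ominus$. Let $E_y=I+y\operatorname{diag}(s)$, and let $\iota\in\mathbb R^m$ be the row with all entries $1/(20m)$.

The parameters are $\varepsilon\in[0,0.1]$ and real $m\times m$ matrices $B=(B_u)_{u\in\mathsf U}$ with $\|B_u\|<\beta$. From state $x$ under action $u$, probability is assigned as follows.

- The cells receive $\iota+B_u(x,\cdot)$ if $x$ is a cell, and $\iota$ otherwise.
- The state $\mathsf r$ receives $1/20$ if $(x,u)=(\oplus,\mathsf b)$, and $0$ otherwise.
- The state $\circ$ receives $\frac34 1\{x=\circ\}+\varepsilon1\{u=\mathsf b\}$.
- The remainder is divided between $\oplus$ and $\ominus$ so that the next observation has mean $1/2$ if $(x,u)=(\mathsf r,\mathsf b)$, and mean $0$ otherwise.

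The last step is feasible. The cells contribute at most $0.075$ to the mean, while the remainder is at least $0.1$ if $x=\circ$ and at least $0.8$ otherwise. For $\varepsilon=0$, deleting the unreachable state $\circ$ gives a model $\theta(B)\in\Theta_k$.

Let $\mu,p,\chi,z$ be the posterior masses of the cells, $\oplus$, $\mathsf r$ and $\circ$. Under action $u$, the observation $y$ has probability $\omega/2$, where $\omega=1+\frac12y\chi1\{u=\mathsf b\}$. Bayes' rule gives
$$\mu'=\frac{(\iota+\mu B_u)E_y}{\omega},\qquad \chi'=\frac{p\,1\{u=\mathsf b\}}{20\,\omega},\qquad z'=\frac{\frac34z+\varepsilon1\{u=\mathsf b\}}{\omega}, \tag{2}$$
$$p'=1\{y=+1\}\,(1-\mu'\mathbf 1-\chi'-z').$$
In particular, **an observation is an exactly fair coin unless the current and previous actions are both $\mathsf b$.**

**Lemma C.1 (Stability under arbitrary actions).** After every history, $z\le5\varepsilon$ and $\omega\in[0.95,1.05]$. If $\max_u\|B_u-\widetilde B_u\|=O(\varepsilon)$, the next-observation probabilities of the models $(B,\varepsilon)$ and $(\widetilde B,0)$ differ by $O(\varepsilon)$, uniformly over histories.

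*Proof.* Induction in (2) gives $\chi\le0.1$, $\omega\in[0.95,1.05]$ and $z\le5\varepsilon$. For the two filters, put $\Delta=\|\mu-\widetilde\mu\|+|\chi-\widetilde\chi|$. Then $|p-\widetilde p|\le\Delta+5\varepsilon$ and $|\omega-\widetilde\omega|\le\Delta/2$. The numerators of $(\mu',\chi')$ have total mass at most $0.2$, and differ between the models by at most $0.1\Delta+O(\varepsilon)$. Thus
$$\Delta'\le\frac{0.1\Delta}{0.95}+\frac{0.1\Delta}{0.95^2}+O(\varepsilon)\le\frac\Delta4+O(\varepsilon).$$
Since $\Delta=0$ initially, $\Delta=O(\varepsilon)$ at all times. ∎

### C.2. Independent Tests

A *block* is a word $(\mathsf a,y)$, or a word $(u,y)(\mathsf a,y')$ with $u\ne\mathsf a$. A *test* is a concatenation of blocks whose last block is $(\mathsf a,+)$. No test contains two consecutive actions $\mathsf b$.

Let $\mu_0$ be the fixed point of the contraction $\mu\mapsto(\iota+\mu B_{\mathsf a})E_-$. Let $\mu_w$ be obtained from $\mu_0$ by applying the maps $\mu\mapsto(\iota+\mu B_u)E_y$ along $w$. Put $F_w(B)=1-\mu_w\mathbf 1$.

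**Lemma C.2.** Let $D=Am^2-m$. There are tests $w_1,\dots,w_D$, a nonempty open set $\mathcal V\subset\mathbb R^D$, and a smooth map $f\mapsto B(f)$ on $\mathcal V$ such that:

1. $F_{w_j}(B(f))=f_j$ for every $j$;
2. $\theta(B(f))$ has full rank;
3. its matrix $M_{\mathsf a,-}$ has the eigenvalue $1/2$ and $k-1$ eigenvalues of modulus at most $\beta/2$.

*Proof.* Let $N_v$ be the product of the matrices $B_uE_y$ along $v$. Put
$$N=B_{\mathsf a}E_-,\qquad \psi=\mu_{(\mathsf a,+)}-\mu_0=2(\iota+\mu_0B_{\mathsf a})\operatorname{diag}(s),\qquad \phi=B_{\mathsf a}E_+\mathbf 1 .$$
When $B_{\mathsf a}=\frac\beta2I$, the vectors $\psi$ and $\phi$ are positive, and $N$ is diagonal with distinct nonzero entries. By the Vandermonde determinant, both $(\psi N^j)_{j=1}^m$ and $(N^j\phi)_{j=1}^m$ are bases. We work in an open set of parameters where they remain bases and $B_{\mathsf a}$ is invertible.

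**Part 1.** For every concatenation $v$ of blocks,
$$F_{v(\mathsf a,+)}-F_{(\mathsf a,+)v(\mathsf a,+)}=\psi N_v\phi .$$
We use the uniqueness of minimal linear representations [2, Chapter 2]: two representations of the same function $v\mapsto\psi N_v\phi$ are similar if, in each, the rows $\psi N_v$ and the columns $N_v\phi$ span the space.

Thus, if $B$ and $B'$ agree on all tests, there is an invertible $G$ with $N'_v=GN_vG^{-1}$ for every block $v$. Summing over the two blocks $(\mathsf a,y)$ gives $B'_{\mathsf a}=GB_{\mathsf a}G^{-1}$. It follows that $G$ commutes with $E_+$, so $G$ is diagonal. The remaining blocks then give $B_u'=GB_uG^{-1}$ for all $u$. Each common level set of the tests therefore has dimension at most $m$.

Choose a point and $D'$ tests with linearly independent differentials there, with $D'$ as large as possible. Near this point, the differential of every other test lies in their span. So all tests are constant on their local level sets, which have dimension $Am^2-D'$. Hence $D'\ge D$. Any $D$ of the chosen tests define a submersion, and we take $B(f)$ to be a local right inverse.

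**Part 2.** From any initial distribution, the posterior after $(\mathsf a,-)^j$ converges to the distribution $b_0$ with cell masses $\mu_0$ and the remainder on $\ominus$. The row span therefore contains $b_0$ and all its updates. The posterior reached from $b_0$ along $(\mathsf a,+)(\mathsf a,-)^j$, for $j\ge1$, is supported on the cells and $\ominus$, and has cell masses $\mu_0+\psi N^j$. Together with $b_0$, these posteriors span all vectors with that support. The word $(\mathsf a,+)$ then adds the direction $\oplus$, and $(\mathsf a,+)(\mathsf b,+)$ adds $\mathsf r$.

For the column span, suppose that $\sigma M_w\mathbf 1=0$ for all $w$. The empty word gives $\sigma\mathbf 1=0$. The mean observation after $\mathsf b$ gives $\sigma(\mathsf r)=0$. The mean of the second observation after $\mathsf{bb}$ gives $\sigma(\oplus)=0$. These three conclusions also apply to $\sigma M_v$ for $v=(\mathsf a,-)^j(\mathsf a,+)$. That vector has no mass on $\ominus$, so its cell masses sum to zero. This says $\sigma_{\rm cells}N^j\phi=0$ for all $j$. Hence $\sigma_{\rm cells}=0$, and then $\sigma=0$.

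**Part 3.** We have $M_{\mathsf a,-}\mathbf 1=\frac12\mathbf 1$. On the invariant hyperplane $\sigma\mathbf 1=0$, the cell part is multiplied by $N/2$, and $\|N/2\|\le\beta/2$. Vectors in this hyperplane with zero cell part are mapped to zero, because $\oplus,\ominus,\mathsf r$ have the same row under $\mathsf a$. ∎

### C.3. Choice of the True Model

Let $\mathcal G\subset\Theta_k$ consist of the models for which $M^\theta_{\mathsf a,-}$ has one eigenvalue of modulus at least $1/4$ and $k-1$ eigenvalues of modulus at most $\beta$. By the Perron–Frobenius theorem, the large eigenvalue has a unique left eigenvector $l_\theta$ that is a probability vector.

For $\theta\in\mathcal G$, define the columns
$$v_j=M^\theta_{w_j}\mathbf 1,\qquad v_j'=\sum_{y,y'}y'\,M^\theta_{w_j(\mathsf b,y)(\mathsf b,y')}\mathbf 1 .$$
Put $q_j(\theta)=l_\theta v'_j/l_\theta v_j\in[-1,1]$, with $0/0=0$. By (2), $q_j(\theta(B(f)))=f_j/40$.

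The image of $\Gamma_k|_{\mathcal G}$ under $q$ is a finite measure on $\mathbb R^D$. By the Lebesgue differentiation theorem for measures, almost every $f^*\in\mathcal V$ satisfies
$$\Gamma_k\{\theta\in\mathcal G:\|q(\theta)-f^*/40\|_\infty\le2\delta\}=O(\delta^D)\qquad\text{as }\delta\downarrow0. \tag{3}$$
Fix such an $f^*$ and let $\theta_*=\theta(B(f^*))$. This model is minimal by Lemma B.1, and it belongs to $\mathcal G$.

### C.4. The Policy

Put
$$t_0=\lceil2n^\alpha\rceil,\qquad\varepsilon=n^{-\alpha/2-\eta},\qquad J=\lceil\eta\log_2n\rceil,\qquad\delta=n^{-1/2+3\eta}.$$
Our choice of $\beta$ gives $(2\beta)^J\le n^{-2}$.

The policy plays uniform actions from time $n'+1$ to $t_0$. It then runs trials, cycling through $j=1,\dots,D$. A trial of type $j$ has three stages.

1. **Write.** Play $\lceil4\log n\rceil$ pairs from $\{\mathsf{aa},\mathsf{ab}\}$, chosen as described below.
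2. **Reset and test.** Play the actions of the word $(\mathsf a,-)^Jw_j$.
3. **Read.** If all observations in stage 2 matched that word, play $\mathsf{bb}$ and call the second observation a *reading*. Otherwise play $\mathsf{aa}$.

Any leftover steps up to time $n$ use $\mathsf a$.

The concatenated policy is $\alpha$-exploring, provided that $n'\le n^\alpha/2$ at each horizon. Indeed, $e_t(\ell)\ge\frac32n^\alpha-\ell$ for $t_0\le t\le n$. During the next uniform stretch, $e_t(\ell)\ge\frac32n^\alpha+(t-n)-2\ell$. Both bounds exceed $t^\alpha$ for large $n$.

After time $t_0$, all observations other than readings are fair coins in every model of Section C.1. A trial lasts $O(\log n)$ steps and produces a reading with conditional probability at least $cn^{-\eta}$. With high probability, each type therefore has at least $n^{1-2\eta}$ readings.

In a model with the extra state, the pairs $\mathsf{aa}$ and $\mathsf{ab}$ map $z$ to $\frac9{16}z$ and $\frac9{16}z+\varepsilon$, respectively. The images of $[0,\frac{16}7\varepsilon]$ under these maps cover that interval. Stage 1 can thus bring $z$ within $O(n^{-2})$ of any chosen point of $[0,\varepsilon]$, whatever its initial value and whatever $B$.

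Stage 2 applies to $z$ a fixed affine map with slope $(3/4)^{J+|w_j|}$. Let $I_j\subset[0,5\varepsilon]$ be the image of $[0,\varepsilon]$ under this map. For large $n$, its length is at least
$$\lambda=\varepsilon n^{-\eta}.$$
The policy can therefore make the value of $z$ at the end of stage 2 equal to any *target* $x\in I_j$, up to $O(n^{-2})$.

Let $\zeta$ be uniform on $\prod_jI_j$, and associate with it the $(k+1)$-state model $(B(f^*+\zeta),\varepsilon)$. **The target of a trial of type $j$ is the posterior mean of $\zeta_j$ given the history before that trial.** This defines the policy on every history.

### C.5. The Likelihood with $k+1$ States

A successful reset brings $\mu$ within $O(n^{-2})$ of the fixed point $\mu_0$. By (2), under $\zeta$ a reading of type $j$ with target $x$ has conditional mean
$$\frac{f_j^*+\zeta_j-x}{40}+O(n^{-2}). \tag{4}$$
Under $\theta_*$, its conditional mean is $f_j^*/40+O(n^{-2})$.

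The fair observations earlier in the trial do not change the posterior of $\zeta$. By the choice of $x$, the predictions of the mixture and of the true model therefore differ by $O(n^{-2})$ after time $t_0$. Up to time $t_0$, they differ by $O(\varepsilon)$, by Lemma C.1. All predicted probabilities lie in $[0.475,0.525]$, so the chain rule gives
$$\operatorname{KL}(\overline{\mathbb P}\,\|\,\mathbb P_*)\le C(t_0\varepsilon^2+n^{-3})\to0 .$$
By Pinsker's inequality, the total variation distance tends to zero.

Estimate $\zeta_j$ by averaging $40Y-f_j^*+x$ over the readings $Y$ of type $j$. By (4) and Azuma's inequality, the sum of the errors is $O(\sqrt n\log n)$ with high probability. There are at least $n^{1-2\eta}$ terms, so the estimation error is at most $\delta$. Lemma B.2 now gives, with high probability,
$$\log\frac{L_n(k+1)}{P_*(H_n)}\ge D\Big(\frac{1-\alpha}2-5\eta\Big)\log n-\log\log n. \tag{5}$$

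### C.6. The Likelihood with $k$ States

Apply Lemma A.2 with $\ell=2k$ and $\gamma=d_k$, followed by Lemma B.1 and continuity of the spectrum. With high probability, every $\theta\notin\mathcal G$ has likelihood less than $n^{-d_k}P_*(H_n)$.

Models in $\mathcal G$ forget what was written. The column $v_j'-q_j(\theta)v_j$ is annihilated by $l_\theta$, so it lies in the invariant subspace of the $k-1$ small eigenvalues. By Cramer's rule, the resolvent of $M^\theta_{\mathsf a,-}$ is bounded on the circle of radius $2\beta$, uniformly over $\mathcal G$. Cauchy's integral formula gives
$$\big\|(M^\theta_{\mathsf a,-})^J(v_j'-q_j(\theta)v_j)\big\|_\infty\le C(2\beta)^J\le Cn^{-2}.$$

For a trial of type $j$, consider the variable that equals $Y-q_j(\theta)$ if there is a reading $Y$, and equals zero otherwise. The last bound says that its conditional mean under $\theta$ is $O(n^{-2})$, whatever the posterior at the end of stage 1. By Azuma's inequality, the sum of these variables is at most $\sqrt n\log n$ in absolute value, except with probability $O(e^{-c\log^2n})$.

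Let $\mathcal E$ be the event that every type $j$ has at least $n^{1-2\eta}$ readings, with average within $\delta$ of $f_j^*/40$. Since $\theta_*\in\mathcal G$, the event $\mathcal E$ has high probability under the true model. If $\theta\in\mathcal G$ and $\|q(\theta)-f^*/40\|_\infty>2\delta$, then $\mathcal E$ has probability $O(e^{-c\log^2n})$ under $\theta$. By (3),
$$\mathbb E_*\Big[1_{\mathcal E}\int_{\mathcal G}\frac{P_{\theta,\mathrm{unif}}(H_n)}{P_*(H_n)}\,d\Gamma_k\Big]\le\int_{\mathcal G}\mathbb P_{\theta,\mathrm{unif}}(\mathcal E)\,d\Gamma_k=O(\delta^D).$$
Markov's inequality and the bound outside $\mathcal G$ give $Q_k(H_n)/P_*(H_n)\le\delta^D\log n$ with high probability. By Lemma A.1,
$$\log\frac{L_n(k)}{P_*(H_n)}\le\Big(\frac{d_k-D}2+3\eta D\Big)\log n+O(\log\log n). \tag{6}$$

Subtracting (6) from (5) gives a gain of at least $(g_k(\alpha)-8\eta D-o(1))\log n$. For sufficiently small $\eta$, this exceeds $g\log n$. ∎

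## Appendix D. Nearly Uniform Exploration: Proof of Theorem 4.5

Let $m=k-1$, $D=(A-3)m(m-1)$ and $\mathsf Y=\{0,1\}$. Fix a small $\eta>0$.

### D.1. The Models and the Policy

The true model has cells $1,\dots,m$, which emit $0$, and a state $\star$, which emits $1$. It starts in cell 1. Its actions are as follows.

- The *shift* $\mathsf a$ sends cell $i$ to cell $i+1$ modulo $m$, and sends $\star$ to cell 1.
- The *read* $\mathsf b$ leads to $\star$ with probability $\frac34$ from cell 1, $\frac12$ from the other cells, and $\frac14$ from $\star$. Otherwise it leads to cell 1.
- The *reset* $\mathsf c$ sends every state to cell 1.
- Each of the other $A-3$ actions is a *hold*. It fixes every cell and sends $\star$ to cell 1.

This model has full rank. Every point mass is a reachable posterior. The column span contains $v=1_{\{1\}}-1_{\{\star\}}$ and the vectors $T_{\mathsf a}^jv$ for $1\le j\le m$. The latter are $1_{\{m,\star\}},1_{\{m-1\}},\dots,1_{\{1\}}$, and together with $v$ they span $\mathbb R^k$.

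Put
$$\tau=\lceil\sqrt n\rceil,\qquad\varepsilon=n^{-1/2-\eta},\qquad\lambda=n^{-2\eta},\qquad\delta=n^{-1/4+\eta}.$$
Let $\zeta=(\zeta_{\mathsf hij})$ be uniform on $[\lambda,2\lambda]^D$, indexed by a hold $\mathsf h$ and cells $i\ne j$. Let $S_{\mathsf h}$ be the stochastic matrix with these off-diagonal entries. For large $n$, the matrix $\log S_{\mathsf h}=S_{\mathsf h}-I+O(\lambda^2)$ has zero row sums and positive off-diagonal entries. Hence $S_{\mathsf h}^{1/\tau}=\exp(\tau^{-1}\log S_{\mathsf h})$ is stochastic and equals $I+O(\varepsilon)$.

In the model indexed by $\zeta$, the hold $\mathsf h$ acts on the cells by $S_{\mathsf h}^{1/\tau}$. There is also an extra state $\circ$, which emits $0$. Each shift diverts the chain to $\circ$ with probability $\varepsilon$. Shifts and holds fix $\circ$. A reset fixes $\circ$ with probability $\frac12$ and otherwise sends it to cell 1. Under a read, $\circ$ behaves like $\star$.

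In all these models, only reads produce random observations. Their probabilities lie in $[\frac14,\frac34]$, and the state is known after each read.

After the first $n'$ steps, the policy plays $\mathsf c$ once. The *uniform phase* follows: uniform actions until time $n-\lceil n^{1-\eta}\rceil$, and then one read. Next, for each triple $(\mathsf h,i,j)$, the policy runs $N=\lfloor n^{1-\eta}/(4D\tau)\rfloor$ trials of the form
$$\mathsf a^{t}\ \mathsf c^{5}\ \mathsf a^{i-1}\ \mathsf h^{\tau}\ \mathsf a^{m+1-j}\ \mathsf b,\qquad 0\le t\le\tau .$$
Each trial takes at most $3\tau$ steps. Leftover steps use $\mathsf c$. When the horizons grow fast enough, the non-uniform times have density zero.

Under the true model, the readings in the trials are independent fair bits. Under $\zeta$, a trial's reading equals $1$ with conditional probability
$$\frac12+\frac{(1-z)\zeta_{\mathsf hij}-z}{4}+O(\varepsilon),\qquad z=\frac{1-(1-\varepsilon)^t}{32}. \tag{7}$$
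As $t$ runs from $0$ to $\tau$, the value $z$ increases from $0$ to at least $cn^{-\eta}>2\lambda$, in steps of at most $\varepsilon$. The policy chooses $t$ so that $z/(1-z)$ is within $O(\varepsilon)$ of the posterior mean of $\zeta_{\mathsf hij}$.

### D.2. The Likelihood with $k+1$ States

In the trials, the mixture predicts $\frac12+O(\varepsilon)$, by (7). Before the trials, consider a read made $s$ steps after the previous read, or after the start. By coupling, its law under any $\zeta$ is within $O(s\varepsilon)$ of its true law. The squares of these gaps have expected sum $O(n)$. Therefore
$$\operatorname{KL}(\overline{\mathbb P}\,\|\,\mathbb P_*)=O(n\varepsilon^2)\to0 .$$

Estimate $\zeta_{\mathsf hij}$ by averaging $(4Y-2+z)/(1-z)$ over its trials. By (7) and Azuma's inequality, the error is at most $N^{-1/2}\log n+O(\varepsilon)\le\delta$ with high probability. Lemma B.2 gives, with high probability,
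$$\log\frac{L_n(k+1)}{P_*(H_n)}\ge D\Big(\frac14-3\eta\Big)\log n-\log\log n. \tag{8}$$

### D.3. The Likelihood with $k$ States

Let $(\theta,\nu)$ attain $L_n(k)$. Since $e_n(2k)\ge n/2$, Lemmas A.2 and B.1 show that, with high probability,
$$GM^\theta_{u,y}G^{-1}=M_{u,y}+\Delta_{u,y},\qquad\|\Delta_{u,y}\|\le C\sqrt{\log n/n}.$$
We split the log-likelihood ratio into conditional terms. Steps whose true observation is deterministic contribute at most zero. The first $n'$ steps contribute at most $n'\log4$.

**The trials.** The matrix $T_{\mathsf c}$ annihilates rows with sum zero. In the basis given by $G$, each reset of $\theta$ therefore contracts such rows by a factor $O(\sqrt{\log n/n})$. After five resets, the state distribution depends on the past only up to $O(n^{-2})$.

The conditional probability of all the observations in a trial is at most the marginal probability of its reading. That marginal is within $O(n^{-2})$ of a Bernoulli law depending only on $\theta$ and $(\mathsf h,i,j)$. So the trials contribute at most $o(1)$ plus the sum of $D$ maximized Bernoulli log-likelihood ratios, each computed from $N$ independent fair bits. This sum is bounded in probability.

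**The uniform phase.** Condition on the actions of this phase. With high probability, every run without a read has length at most $\log^2n$. Multiply the filter of $\theta$ on the right by $G^{-1}$. The result is a row $\sigma$ with $\sigma\mathbf 1=1$, and it evolves by
$$\sigma\mapsto\frac{\sigma(M_{u,y}+\Delta_{u,y})}{\sigma(M_{u,y}+\Delta_{u,y})\mathbf 1}. \tag{9}$$
Because of the preceding reset, $\sigma$ starts within $O(\sqrt{\log n/n})$ of the point mass at cell 1. Collect this initial error, which has sum zero, and the matrices $\Delta_{u,y}$ into one parameter $\xi$. It lies in a ball of radius $n^{-1/2}\log n$ in a space of fixed dimension.

For every $\xi$ in this ball, run (9). At a read at time $t$, let $p_t(\xi)=\sigma(M_{\mathsf b,1}+\Delta_{\mathsf b,1})\mathbf 1$. The true probability is $p_t(0)$.

Consider only observations that are possible under the true model. When $\Delta=0$, the denominator in (9) is at least $1/4$ on the simplex. The update is then constant in $\sigma$ for a read, and 1-Lipschitz for every other action. Near the simplex, the perturbed update is therefore $C$-Lipschitz in $\Delta$. Its Lipschitz constant in $\sigma$ is $O(n^{-1/2}\log n)$ for a read and $1+O(n^{-1/2}\log n)$ otherwise. Induction over the runs between reads shows that $\sigma$ stays near the simplex and that
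$$|p_t(\xi)-p_t(\xi')|\le C\log^2n\,\|\xi-\xi'\|. \tag{10}$$

Let $\Lambda(\xi)$ be the sum, over the reads of this phase, of the log-likelihood ratios of Bernoulli$(p_t(\xi))$ to Bernoulli$(p_t(0))$. Then $\mathbb E e^{\Lambda(\xi)}=1$. Take a coarse net of the ball with mesh $n^{-1/2}\log^{-6}n$. It has $(\log n)^{O(1)}$ points, so the maximum of $\Lambda$ over it is at most $C\log\log n$ with high probability.

Now let $\xi$ be within that mesh of a net point $\xi'$. By (10), each summand of $\Lambda(\xi)-\Lambda(\xi')$ is $O(n^{-1/2}\log^{-4}n)$. Both predictions are within $O(n^{-1/2}\log^3n)$ of the truth, so the conditional mean of each summand is $O(1/(n\log n))$. Azuma's inequality gives
$$\mathbb P\big(\Lambda(\xi)-\Lambda(\xi')>1\big)\le e^{-c\log^8n}.$$
Take a union bound over a fine net with mesh $n^{-2}$, and use (10) between its points. This shows that $\sup_\xi\Lambda(\xi)=O(\log\log n)$ with high probability.

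Altogether, $\log(L_n(k)/P_*(H_n))=O(\log\log n)$ with high probability. Combining this with (8) and taking $\eta$ small proves the theorem. ∎
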